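# Apparent Underdispersion in Parameter Driven Binomial Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a latent process can make binomial counts look *less* variable than the fitted generalized linear model (GLM) predicts. When this happens, the one-sided score test for a latent process has asymptotic power zero, and the GLM fit remains a local maximum of the marginal likelihood however long the series. We give an exact formula for the number of trials below which some choice of regressors produces this effect. A single regressor with three values is always enough. For a Gaussian latent process with variance $\tau$, the critical number exceeds one for every $\tau>0$ and is asymptotic to an explicit multiple of $\tau^{\sqrt2/4-1}e^{(3/2-\sqrt2)\tau}$. For binary responses the effect already occurs with a quadratic trend, and we find all latent distributions for which it never occurs. Under an exponential moment condition, these are exactly the logarithms of the free analogues of the lognormal law.

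## 1. Introduction

Time series of binomial counts are often modelled by adding an unobserved process to the linear predictor of a logistic regression. The likelihood of such a model is expensive to evaluate, so it is usual to fit a GLM first and look for excess variation in its residuals. This paper asks whether a latent process must produce such an excess.

Given regressors $x_t\in\mathbb R^r$, numbers of trials $m_t$ and a latent process $\{\alpha_t\}$, let $Y_1,\dots,Y_n$ be independent with
$$
Y_t\sim \mathrm{Bin}\big(m_t,\ \dot b(x_t^{\mathsf T}\beta_0+\alpha_t)\big),\qquad b(w)=\log(1+e^w).
$$
Dunsmuir and He (2016) study the marginal log-likelihood $l_1(\beta,\tau)$, which treats the $\alpha_t$ as independent $N(0,\tau)$ variables. On the boundary $\tau=0$ it is maximised by the GLM estimate $\tilde\beta$, and its scaled score there is
$$
S_n=\frac2n\frac{\partial l_1}{\partial\tau}(\tilde\beta,0)
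=\frac1n\sum_{t=1}^n\Big[\{Y_t-m_t\dot b(x_t^{\mathsf T}\tilde\beta)\}^2-m_t\ddot b(x_t^{\mathsf T}\tilde\beta)\Big].
$$
This is observed minus fitted variance, the numerator of the standard score test for a random effect; see Cox (1983), Dean (1992) and Lin (1997). We call the series *apparently underdispersed* if the limit $c_S$ of $S_n$ is negative.

There are good reasons to expect $c_S\ge0$. A mixture from an exponential family is more dispersed than the member of the family with the same mean (Shaked, 1980). This settles the matter whenever the GLM recovers the marginal mean. It does so without regressors, for Poisson responses (Davis, Dunsmuir and Wang, 2000), and for the bridge distributions of Wang and Louis (2003). In general, however, the logistic GLM does not recover the marginal mean (Neuhaus, Kalbfleisch and Hauck, 1991).

For $m$ trials, Dunsmuir and He (2016) obtain $c_S=m(m-1)c_1+mc_2$, where $c_1>0$ and $c_2$ is caused by the error in the mean. They found $c_2\ge0$ in their simulations but had no general proof. We know of no later result on the sign of either $c_2$ or $c_S$. The inconsistency of score tests described by Freedman (2007) has a different cause, namely an indefinite observed information matrix.

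We show that $c_2$ can be negative, and that it can outweigh $c_1$ for any given number of trials. Section 2 describes the limiting score. Section 3 finds the exact infimum of $c_2/c_1$ over all regressions. Section 4 classifies the latent distributions for which $c_2\ge0$ always holds. Section 5 evaluates the threshold for Gaussian processes, and Section 6 concludes. Proofs are in the appendices.

## 2. Asymptotic Behaviour of the Marginal Score

We use the following conditions throughout.

**Condition 1.** The process $\{(m_t,\alpha_t)\}$ is stationary and ergodic, $1\le m_t\le M$, and $m_t$ is independent of $\alpha_t$. The distribution $G$ of $\alpha_t$ is not a point mass.

**Condition 2.** The regressors are bounded, have first component one, and are of one of two types:

(a) $x_t=h(t/n)$ for a piecewise continuous function $h$ on $[0,1]$;

(b) $\{x_t\}$ is stationary, independent of $\{(m_t,\alpha_t)\}$, and jointly ergodic with it.

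Let $x=h(U)$, with $U$ uniform on $[0,1]$, in case (a), and let $x=x_1$ in case (b). The matrix $E(xx^{\mathsf T})$ is nonsingular.

A *design* is a distribution for $x$ together with a value of $\beta_0$. Designs with finite support arise from step functions $h$.

For $\alpha\sim G$ and real $\eta$, define
$$
F(\eta)=E\,\dot b(\eta+\alpha),\quad v(\eta)=\mathrm{Var}\,\dot b(\eta+\alpha),\quad q=F(1-F),\quad T=\operatorname{logit}F .
$$
These functions are real analytic, because $\dot b$ is bounded and analytic in a strip about the real axis. From $\ddot b=\dot b(1-\dot b)$ we obtain the familiar attenuation formula
$$
F'=q-v,\qquad 0<T'=1-v/q<1. \tag{1}
$$

The limit $\beta'$ of the GLM estimate maximises the strictly concave, coercive function $E\{F(x^{\mathsf T}\beta_0)x^{\mathsf T}\beta-b(x^{\mathsf T}\beta)\}$. Write
$$
\eta=x^{\mathsf T}\beta_0,\qquad \zeta=x^{\mathsf T}\beta',\qquad p=\dot b(\zeta),\qquad \rho=p-F(\eta).
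$$
Unless another argument is shown, $F,v,q,T$ are evaluated at $\eta$. The vector $\beta'$ is the unique solution of
$$
E(\rho x)=0. \tag{2}
$$
The two constants of Dunsmuir and He (2016) are
$$
c_1=E(v+\rho^2),\qquad c_2=E\{\rho(2p-1)\}=2E(\rho p)=2E\rho^2+2E(\rho F). \tag{3}
$$
Finally, let $\bar m=Em_t$ and $\tilde m=Em_t^2/Em_t$. Both equal $m$ when the number of trials is constant.

**Lemma 1.** *In probability,*
$$
S_n\to c_S=\bar m\{(\tilde m-1)c_1+c_2\}.
$$
*If $c_S<0$, then with probability tending to one $(\tilde\beta,0)$ is a strict local maximum of $l_1$ on $\mathbb R^r\times[0,\infty)$. If also $G$ is a centred Gaussian law, then with probability tending to one it is not a global maximum.*

Thus, when $c_S<0$, any test that rejects only for positive $S_n$ has power tending to zero. In the Gaussian case, the upper bound $\Pr(S_n\le0)$ for the pile-up probability $\Pr(\hat\tau=0)$ then tends to one, although the probability itself tends to zero for the global maximiser $\hat\tau$. None of this depends on the strength of the serial dependence.

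## 3. The Critical Number of Trials

Suppose that $Ee^{|\alpha|}<\infty$, and put
$$
\omega_\pm=\log Ee^{\pm\alpha},\qquad \omega=\omega_++\omega_->0 .
$$
Now regard $\eta$ and $\zeta$ as free real variables, with $p$ and $\rho$ defined from them as before. Let
$$
\lambda=\frac{\omega_++\eta-\zeta}{\omega},\qquad
K(\eta,\zeta)=\frac{2\rho(\lambda-p)}{v+\rho^2},\qquad
m^*(G)=1+\sup_{(\eta,\zeta)\in\mathbb R^2}K(\eta,\zeta).
$$
Since $K=0$ when $\zeta=T(\eta)$, we have $1\le m^*(G)\le\infty$.

**Theorem 1 (Exact threshold for apparent underdispersion).** *Assume $Ee^{|\alpha|}<\infty$. Then*
$$
\inf c_2/c_1=1-m^*(G),
$$
*where the infimum is over all designs of all dimensions. It is unchanged if only an intercept and one regressor with at most three values are allowed. Consequently:*

*(i) if $\tilde m\ge m^*(G)$, then $c_S\ge\bar m\{\tilde m-m^*(G)\}c_1\ge0$ for every design;*

*(ii) if $\tilde m<m^*(G)$, then $c_S<0$ for some design with one three-valued regressor.*

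The lower bound adds a multiple of the constraints (2) to $c_2$, as in the duality theory of moment problems (Karlin and Studden, 1966). What is special here is that the two tails of $F$ determine the best multiplier, which is $\lambda$. An optimisation over all regressions therefore reduces to one over two real variables.

## 4. Binary Responses

For binary data $c_S=c_2$. The next result needs no moment condition.

**Theorem 2 (Latent distributions with nonnegative score).** *The following are equivalent.*

*(i) $c_2\ge0$ for every design.*

*(ii) $c_2\ge0$ for every $\beta_0$ in the quadratic trend model $h(u)=(1,u,u^2)^{\mathsf T}$.*

*(iii) There are constants $A\ge1$, $B\ge0$ and $C$ such that*
$$
F^{-1}(u)=A\operatorname{logit}u+Bu+C,\qquad 0<u<1. \tag{4}
$$

*If these hold and $Ee^{|\alpha|}<\infty$, then $A=1$ and $B=\omega$. They fail for every Gaussian $G$.*

### 4.1 Identification of the distributions

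The laws satisfying (4) are known in free probability. For a positive random variable $X$, let $\psi(z)=E\{zX/(1-zX)\}$ for $z<0$. The S-transform of Voiculescu (1987) is $\mathcal S(z)=(1+z)\psi^{-1}(z)/z$ for $-1<z<0$, and it determines the law of $X$. For $X=e^\alpha$ we have $\psi(-e^\eta)=-F(\eta)$, so
$$
\log\mathcal S(-u)=F^{-1}(u)-\operatorname{logit}u .
$$
The gap between the conditional and marginal log odds is thus the logarithm of an S-transform.

Bercovici and Voiculescu (1993, Section 6) prove the following. Suppose $g$ is analytic on $\mathbb C\setminus[0,\infty)$, real on the negative axis, and has $\operatorname{Im}g\le0$ in the upper half plane. Then some law on $(0,\infty)$ satisfies $\mathcal S(z/(1-z))=e^{g(z)}$ for $z<0$. Taking
$$
g(z)=(A-1)\log(-z)+Bz/(z-1)+C
$$
shows that every triple in Theorem 2 occurs, with $(A,B)=(1,0)$ giving the excluded point masses.

*Remarks*

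1. The case $B=0$ gives the bridge distributions of Wang and Louis (2003), up to location. For these $c_2=0$ in every design.

2. The case $A=1$ gives $\mathcal S(z)=e^{C-Bz}$. This is the free analogue of the lognormal law (Bercovici and Voiculescu, 1992; Biane, 1997). Hence, when $Ee^{|\alpha|}<\infty$, the inequality $c_2\ge0$ holds for all designs if and only if $e^\alpha$ is free lognormal.

### 4.2 A case in which the Gaussian score is positive

The sign observed by Dunsmuir and He (2016) can be proved for the kind of design they used.

**Theorem 3 (One regressor, predictor of one sign).** *Let $G=N(0,\tau)$ and $r=2$. Suppose that $\eta\ge0$ almost surely, or that $\eta\le0$ almost surely, and that $\eta$ is not concentrated on two points. Then $c_2\ge2E\rho^2>0$.*

Their simulations use $\eta=1+2t/n$, which satisfies these assumptions. By Theorem 2, positivity does not extend to all quadratic trends for any $\tau>0$.

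## 5. Gaussian Latent Processes

For $G=N(0,\tau)$ we have $\omega_\pm=\tau/2$, and we write $m^*(\tau)$ for the threshold. The departure from (4) is measured by the odd function
$$
\Delta(\eta)=\eta-T(\eta)-\tau\{F(\eta)-\tfrac12\}.
$$
Put $\Delta_\tau=\frac12(\sqrt{1+\tau}-1)^2$.

**Lemma 2.** *For $\eta<0$,*
$$
0<\Delta(\eta)\le\min(\tau v/F,\ \Delta_\tau).
$$
*For $\eta\le-\tau$ we also have $\Delta(\eta)\le\log2$.*

**Theorem 4 (The Gaussian threshold).**

*(i) For every $\tau>0$,*
$$
1<m^*(\tau)\le (e^{\Delta_\tau}-1)/\Delta_\tau .
$$

*(ii) $m^*(\tau)<2$ for $\tau\le5.6$, and $m^*(\tau)>2$ for $\tau\ge30$.*

*(iii) As $\tau\to\infty$,*
$$
m^*(\tau)\sim C_0\,\tau^{\sqrt2/4-1}\,e^{(3/2-\sqrt2)\tau},
$$
*where, with $a=\sqrt2-1$,*
$$
C_0=\frac{(1+a)^{(1+a)/2}(1-a)^{(1-a)/2}}{ea}
\left(\frac{\sqrt{2\pi}\,\sin\pi a}{\pi a}\right)^{1/\sqrt2}\approx1.50 .
$$

*Remarks*

1. No fixed number of trials protects against every Gaussian latent process. By (i) and (iii), the infimum of the variances at which $m$ trials can look underdispersed is asymptotic to $(6+4\sqrt2)\log m$.

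2. For moderate variance, very little replication is needed. Part (i) gives $m^*(1)<1.045$. If $2.5\%$ of time points have two trials and the rest have one, then $\tilde m>1.048$. At $\tau=1$ this makes $c_S>0$ for every design.

## 6. Discussion

A latent process adds variance about the true marginal mean, but it also distorts the mean and variance fitted by the GLM. Theorem 1 says exactly when the second effect can dominate. A negative score, or an optimiser that stops at $\tau=0$, therefore does not by itself exclude a latent process, even in a very long series.

When $\tilde m>1$ there is a simple safeguard. Subtracting $\{1-2\dot b(x_t^{\mathsf T}\tilde\beta)\}\{Y_t-m_t\dot b(x_t^{\mathsf T}\tilde\beta)\}$ from each summand of $S_n$ changes the limit to $\bar m(\tilde m-1)c_1>0$. Up to weights, this is the beta-binomial score in Dean (1992).

Our results concern limits and worst cases. The designs constructed for Theorem 1 put most observations at extreme probabilities, and the quadratic trends constructed for Theorem 2 have small $|c_2|$. We make no claim about how often the effect is visible at practical sample sizes. We have also not determined whether $m^*(\tau)$ is monotone, or whether Theorem 3 extends to every linear trend that crosses zero.

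## 7. Appendix: A

**Proof of Lemma 1.** Let $f(x,m,y)$ be smooth in $x$. The average of $f(x_t,m_t,Y_t)$ has conditional variance $O(1/n)$. Its conditional mean converges by the ergodic theorem, after approximating $h$ by step functions under Condition 2(a). So such averages converge in probability to their expectations under the design.

Applying this to the concave GLM log-likelihood gives $\tilde\beta\to\beta'$. The summands of $S_n$ are uniformly Lipschitz in $\tilde\beta$, which may therefore be replaced by $\beta'$. For $Y\sim\mathrm{Bin}(m,P)$,
$$
E(Y-mp)^2-mp(1-p)=m(m-1)(P-p)^2+m(P-p)(1-2p).
$$
Averaging with $P=\dot b(\eta+\alpha)$ gives the formula for $c_S$.

The function $l_1$ is continuously differentiable up to $\tau=0$. If $S_n<0$, then $\partial l_1/\partial\tau<0$ near $(\tilde\beta,0)$. There we have $l_1(\beta,\tau)\le l_1(\beta,0)\le l_1(\tilde\beta,0)$, with equality throughout only at $(\tilde\beta,0)$.

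If $G=N(0,\tau_0)$, then $n^{-1}\{l_1(\beta_0,\tau_0)-l_1(\tilde\beta,0)\}$ converges to the mean Kullback–Leibler divergence between the law of $Y$ given $(x,m)$ and $\mathrm{Bin}(m,p)$. This is positive, since equality of the two laws would give $c_S=0$. ∎

**Proof of Lemma 2.**

*Sign.* Let $F_t$ denote $F$ at variance $t$. Fix $u>1/2$, and put $\eta_t=F_t^{-1}(u)>0$ and $W\sim N(\eta_t,t)$. The heat equation $\partial_tF_t=F_t''/2$ gives
$$
\frac{d\eta_t}{dt}=\frac{E[\ddot b(W)\{2\dot b(W)-1\}]}{2E\ddot b(W)} .
$$
For $t>0$,
$$
E\{2\dot b(W)-1\mid |W|\}=\tanh(|W|/2)\tanh(\eta_t|W|/t).
$$
This is strictly increasing in $|W|$, while $\ddot b(W)$ is strictly decreasing in $|W|$. Their covariance is therefore negative, so $d\eta_t/dt<u-1/2$. Integrating over $(0,\tau)$ gives $\Delta(\eta_\tau)<0$. By oddness, $\Delta>0$ on the negative axis.

*The bounds $\tau v/F$ and $\log 2$.* From $\dot b(w)=e^w\dot b(-w)$ and a Gaussian change of mean we obtain the known reflection formula (see Pirjol, 2013)
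$$
F(\eta)=e^{\eta+\tau/2}F(-\eta-\tau). \tag{5}
$$
The function $F$ is log-concave, being a convolution of log-concave functions. Applying (5) to $1-F(\eta)=F(-\eta)$ gives
$$
T=\eta-\tau/2+\log F(\eta)-\log F(\eta-\tau)\ge\eta-\tau/2+\tau F'/F .
$$
By (1), $\Delta\le\tau(1-F-F'/F)=\tau v/F$. Also
$$
\Delta\le\eta+\tau/2-\log F=-\log F(-\eta-\tau),
$$
which is at most $\log2$ for $\eta\le-\tau$.

*The bound $\Delta_\tau$.* Gaussian integration by parts gives $\tau F'=\mathrm{Cov}\{\alpha,\dot b(\eta+\alpha)\}$, so $v\ge\tau F'^2$ by the Cauchy–Schwarz inequality. Put
$$
k=\frac{d(\eta-T)}{dF}=\frac1{F'}-\frac1q .
$$
Then $k(1+qk)=v/F'^2\ge\tau$. As $k>0$ and $q\le1/4$, it follows that $k\ge2(\sqrt{1+\tau}-1)$. For $\eta<0$, therefore,
$$
\Delta(\eta)=\int_{F(\eta)}^{1/2}(\tau-k)\,dF\le\tfrac12\{\tau-2(\sqrt{1+\tau}-1)\}=\Delta_\tau. \qquad ∎
$$

## 8. Appendix: B

**Proof of Theorem 1.**

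*Lower bound.* In any design, $\lambda$ is a linear function of $x$, because $x$ contains an intercept. By (2) and (3),
$$
c_2=-2E\{\rho(\lambda-p)\}=-E\{K(\eta,\zeta)(v+\rho^2)\}\ge(1-m^*)c_1 .
$$

*A preliminary fact.* By monotone convergence, $e^{-\eta}F\to e^{\omega_+}$ as $\eta\to-\infty$, and $e^\eta(1-F)\to e^{\omega_-}$ as $\eta\to\infty$. With (1), this shows that $T-\eta$ decreases strictly from $\omega_+$ to $-\omega_-$. Hence
$$
K(\eta,\zeta)>0\quad\Longrightarrow\quad0<\lambda<1. \tag{6}
$$
Indeed, if $\rho>0$, then $\lambda>p>0$ and $\zeta>T>\eta-\omega_-$. If $\rho<0$, then $\lambda<p<1$ and $\zeta<T<\eta+\omega_+$.

*Sharpness.* A design with one two-valued regressor has $\rho=0$ and $c_2=0$. This settles the case $m^*=1$.

Otherwise take any $(\eta_2,\zeta_2)$ with $K>0$. Subscripts will denote evaluation at $(\eta_i,\zeta_i)$. Let $\sigma$ be the sign of $\rho_2$. By (6), for small $\varepsilon>0$ the number $\ell=\lambda_2-\sigma\varepsilon/\omega$ lies in $(0,1)$. For $R>0$, set
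$$
\begin{aligned}
\eta_1&=\eta_2-\ell R, & \zeta_1&=\eta_1+\omega_+-\sigma\varepsilon,\\
\eta_3&=\eta_2+(1-\ell)R, & \zeta_3&=\eta_3-\omega_--\sigma\varepsilon .
\end{aligned}
$$
Then
$$
(\eta_2,\zeta_2)=(1-\ell)(\eta_1,\zeta_1)+\ell(\eta_3,\zeta_3), \tag{7}
$$
so $\zeta_i$ is an affine function of $\eta_i$. As $R\to\infty$,
$$
e^{-\eta_1}\rho_1\to e^{\omega_+}(e^{-\sigma\varepsilon}-1),\qquad
e^{\eta_3}\rho_3\to e^{\omega_-}(1-e^{\sigma\varepsilon}).
$$
Both limits have sign $-\sigma$. Moreover,
$$
e^{-\eta_1}v_1\le E\{e^\alpha\dot b(\eta_1+\alpha)\}\to0,
$$
and similarly $e^{\eta_3}v_3\to0$. Thus $(v_i+\rho_i^2)/\rho_i\to0$ for $i=1,3$.

Let $(w_1,w_2,w_3)=\sigma(\ell-1,\,1,\,-\ell)$. For large $R$, all the ratios $w_i/\rho_i$ are positive. Give $x=(1,\eta_i)^{\mathsf T}$ probability $w_i/(Z\rho_i)$, where $Z$ is the normalising constant, and take $\beta_0=(0,1)^{\mathsf T}$.

By (7), $\sum w_i=\sum w_i\eta_i=0$. This is (2), so the $\zeta_i$ are the limiting GLM predictors for this design. As $R\to\infty$,
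$$
Zc_1=\sum_i w_i\frac{v_i+\rho_i^2}{\rho_i}\to\sigma\frac{v_2+\rho_2^2}{\rho_2},
\qquad
Zc_2=2\sum_iw_ip_i\to2\sigma(p_2-\ell).
$$
Letting $\varepsilon\to0$ afterwards, $c_2/c_1$ approaches $-K(\eta_2,\zeta_2)$. This proves the formula for the infimum. Statements (i) and (ii) follow from Lemma 1. ∎

**Proof of Theorem 2.**

*(iii) implies (i).* Equation (4) says that $\eta=AT+BF+C$. If $B=0$, then $T$ is linear in $x$, so $\rho=0$ and $c_2=0$. If $B\ne0$, then $E\rho=E(\rho\eta)=E(\rho\zeta)=0$ and (3) give
$$
c_2=2E\rho^2+\frac{2A}{B}E\{\rho(\zeta-T)\}. \tag{8}
$$
Since $\rho=\dot b(\zeta)-\dot b(T)$ has the sign of $\zeta-T$, this is nonnegative when $B>0$.

That (i) implies (ii) is immediate.

*(ii) implies (iii).* Fix real $\eta_0$ and $\theta$, and consider the trend
$$
\eta(u)=\eta_0+\varepsilon u+\theta\varepsilon^2u^2,\qquad\varepsilon\to0 .
$$
Let $\chi$ be the monic cubic orthogonal to all quadratics on $[0,1]$. For smooth $f$, Taylor's theorem gives, uniformly in $u$,
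$$
f(\eta(u))=Q_f(u)+\varepsilon^3D_f\,\chi(u)+O(\varepsilon^4),\qquad
D_f=\theta f''(\eta_0)+\tfrac16f'''(\eta_0). \tag{9}
$$
Here $Q_f$ is a polynomial of degree at most two, equal to $f(\eta_0)+O(\varepsilon)$. With $q_0=q(\eta_0)$, it follows that
$$
\dot b(Q_T)-F=-\varepsilon^3q_0D_T\,\chi+O(\varepsilon^4).
$$
So the coefficients of $Q_T$ satisfy (2) up to an error $O(\varepsilon^4)$. The map $\beta\mapsto E\{\dot b(x^{\mathsf T}\beta)x\}$ is injective with nonsingular Jacobian, so its inverse is locally Lipschitz. Hence $\zeta=Q_T+O(\varepsilon^4)$ and
$$
\rho=-\varepsilon^3q_0D_T\,\chi+O(\varepsilon^4).
$$
By (2), $\rho$ is exactly orthogonal to $Q_F$. Equations (3) and (9) therefore give
$$
c_2=2\varepsilon^6q_0\,D_T(q_0D_T-D_F)\int_0^1\chi^2\,du+O(\varepsilon^7).
$$

Suppose $T''F'''-T'''F''\ne0$ at $\eta_0$. Then $D_T$ and $q_0D_T-D_F$ are linearly independent affine functions of $\theta$. Their product has a simple zero, so it is negative for some $\theta$. This contradicts (ii).

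The Wronskian of the analytic functions $T''$ and $F''$ thus vanishes identically. Since $F''\not\equiv0$, we have $T''=-\gamma F''$ for some constant $\gamma$. Then $T+\gamma F$ is affine in $\eta$, and it is not constant because $T$ is unbounded. Hence $\eta=AT+BF+C$ for some constants $A,B,C$.

By (1), $A+Bq=1/T'>1$ for all $q\in(0,1/4]$. Letting $q\to0$ gives $A\ge1$. If $B<0$, taking $q=1/4$ gives $|B|<4A$. Since $\rho^2\le\rho(\zeta-T)/4$, equation (8) then gives $c_2<0$ unless $\rho=0$ almost surely.

For $\beta_0=(0,1,0)^{\mathsf T}$, the identity $\rho=0$ would make the analytic function $T$ a polynomial. By (1) it would be affine, forcing $B=0$. Thus $B<0$ contradicts (ii), and (iii) follows.

*The last two statements.* If $Ee^{|\alpha|}<\infty$, then $\eta-T$ is bounded and has total increase $\omega$. So $A=1$ and $B=\omega$. For $G=N(0,\tau)$ this would make $\Delta$ constant, contrary to Lemma 2 and oddness. Shifting $G$ only adds a constant to $F^{-1}$. ∎

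**Proof of Theorem 3.** By symmetry, assume $\eta\ge0$. Since $r=2$ and $\eta$ is not constant, $\zeta$ is an affine function of $\eta$, and $\rho$ is orthogonal to all such functions.

Shklyar (2015, Lemma 3) proves that $T''(\eta)$ has the sign of $\eta$ for every $\tau>0$. So $\zeta-T$ is strictly concave on $[0,\infty)$ and has at most two zeros there. In particular, $E\rho^2>0$.

If there were fewer than two zeros, some affine function would have the same strict sign as $\rho$ wherever $\rho\neq0$, contradicting (2). So there are two zeros, with $\rho$ positive between them and negative outside.

The derivative $F'$ is even and log-concave, so $F$ is concave on $[0,\infty)$. Let $L$ be the affine function that agrees with $F$ at the two zeros. Then $\rho(F-L)\ge0$, so $E(\rho F)=E\{\rho(F-L)\}\ge0$. Now apply (3). ∎

**Proof of Theorem 4.** Since $K(-\eta,-\zeta)=K(\eta,\zeta)$, it is enough to consider points with $\rho>0$. Put
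$$
z=\tau(\lambda-p)=\eta+\tau/2-\zeta-\tau p=\Delta-(\zeta-T)-\tau\rho .
$$
Then $K=2\rho z/\{\tau(v+\rho^2)\}$. If $K>0$, then $0<\zeta-T<\Delta$, and so $\eta<0$ by Lemma 2.

*Part (i).* For $\eta<0$, taking $\zeta$ slightly above $T$ gives $K>0$. Thus $m^*>1$.

For the upper bound, let $K>0$ and $\xi=\zeta-T$. We have $\rho\le F(e^\xi-1)$, and $\tau v\ge F\Delta$ by Lemma 2. Also, for $j\ge1$,
$$
\xi^j(\Delta-\xi)\le\frac{j^j\Delta^{j+1}}{(j+1)^{j+1}}\le\frac{\Delta^{j+1}}{2(j+1)} .
$$
Summing the exponential series gives
$$
K\le\frac{2(e^\xi-1)(\Delta-\xi)}{\Delta}\le\frac{e^\Delta-1}{\Delta}-1. \tag{10}
$$
The right side increases with $\Delta$, and $\Delta\le\Delta_\tau$.

*Part (ii).* For $\tau\le5.6$ we have $\Delta_\tau<1.24$, and $(e^{1.24}-1)/1.24<2$.

For the second claim, write $\eta=-s\tau$ and $P=\dot b(\eta+\alpha)$. Then
$$
EP^j=\frac{e^{-s^2\tau/2}}{\sqrt{2\pi\tau}}\int_{\mathbb R}\dot b(w)^je^{-sw}e^{-w^2/(2\tau)}\,dw. \tag{11}
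$$
Take $s=1/2$ and $p=e^{-\tau/8}$, and put $\gamma=\sqrt{\pi/(2\tau)}$. The function $\dot b(w)e^{-w/2}$ is even and has integral $\pi$, so $F\le\gamma p$ and $EP^2=F/2$. Hence
$$
\rho\ge(1-\gamma)p,\qquad v+\rho^2=E(P-p)^2\le\gamma p/2+p^2 .
$$
For $\tau\ge30$ we have $\gamma<0.23$ and $p<0.024$, and
$$
\lambda-p=\tfrac18+\tau^{-1}\log(1-p)-p>0.1 .
$$
Therefore $K>2(0.77)(0.1)/0.139>1$.

*Part (iii).* Let $s_0=1-a=2-\sqrt2$, and note that
$$
\kappa:=\tfrac32-\sqrt2=s_0^2/4=(1-s_0)^2/2 .
$$
We first show that points with $|s-s_0|>\tau^{-2/3}$ are negligible. Assume $K>0$, so that $s>0$. Below, $c$ and $c'$ denote positive absolute constants, and $\tau$ is large.

If $s\ge1$, then $\Delta\le\log2$, and (10) gives $K<1$.

If $0<s\le1$, then $F\le1/2$. Restricting $E(P-F)^2$ to the event $1\le\eta+\alpha\le2$ gives
$$
v\ge c\,\tau^{-1/2}e^{-s^2\tau/2}.
$$
By (6), $\lambda-p<1$ and $\rho<e^\zeta<e^{\eta+\tau/2}$. Thus
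$$
K\le\min\big(v^{-1/2},\,2\rho/v\big)\le c'\tau^{1/2}\exp\big[\tau\min\{s^2/4,\ (1-s)^2/2\}\big].
$$
For $|s-s_0|>\tau^{-2/3}$ this is $O(e^{\kappa\tau-c\tau^{1/3}})$, which is negligible.

Now let $|s-s_0|\le\tau^{-2/3}$. All estimates below are uniform on this interval. Since $\dot b(w)\le e^{sw}$, we have $F\le e^{-s^2\tau/2}$. Also
$$
\int_{\mathbb R}\dot b(w)^2e^{-s_0w}\,dw=\Gamma(1+a)\Gamma(1-a)=\frac{\pi a}{\sin\pi a}=:B_0 .
$$
So (11) and dominated convergence give
$$
v\sim B_0(2\pi\tau)^{-1/2}e^{-s^2\tau/2}. \tag{12}
$$
Define $y$ and $\bar z$ by $\rho=\sqrt v\,e^y$ and $\bar z=\eta+\tau/2-\log\rho$. Then
$$
\bar z-z=\tau p+\zeta-\log\rho>0, \tag{13}
$$
and we have the exact factorisation
$$
K=\frac z{\bar z}\cdot\bar ze^{-a\bar z}\cdot\frac{e^{-ay}}{\cosh y}\cdot\frac{e^{a(\eta+\tau/2)}\,v^{-(1+a)/2}}{\tau}. \tag{14}
$$
When $K>0$, the first three factors are bounded as follows.

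- The first is less than one, by (13).
- The second is at most $1/(ea)$, with equality at $\bar z=1/a$.
- The third is at most $(1+a)^{(1+a)/2}(1-a)^{(1-a)/2}$, with equality at $\tanh y=-a$.

For the fourth factor, use (12) and the identity
$$
a(\tfrac12-s)+\tfrac14(1+a)s^2=\kappa+\tfrac14(1+a)(s-s_0)^2 .
$$
Since $\tau(s-s_0)^2\to0$, this factor is asymptotic to $\tau^{-1}(\sqrt{2\pi\tau}/B_0)^{1/\sqrt2}e^{\kappa\tau}$. This proves the upper bound in (iii).

For the lower bound, fix $y$ with $\tanh y=-a$, and set $p=F+\sqrt v\,e^y$. By (12),
$$
\bar z=\tau(\tfrac12-s+\tfrac14s^2)+O(\log\tau).
$$
The quadratic has a simple zero at $s_0$. At the two ends of the interval, $\bar z$ therefore has opposite signs and magnitude of order $\tau^{1/3}$. By continuity we can choose $s$ in the interval with $\bar z=1/a$.

For this choice $\tau p\to0$ and $F/\rho\to0$, so (13) gives $z/\bar z\to1$. The first three factors of (14) thus attain their bounds in the limit, which completes the proof. ∎
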